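# Tight Efficiency Bounds for Nonnegative Static Tolls in Traffic Assignment with Recourse under Capacity Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When link capacities fluctuate and travelers adapt *en route*, a system optimum can be enforced by charging a separate toll for every state of every link. This paper determines how much is lost when tolls respond less finely, or not at all. We assume nonnegative tolls, convex delay functions, independent link-states with full reset, and disruptions that change only capacity, by a factor of at most $\gamma$.

When policies are unrestricted, or barred from cycles up to any fixed length, we find the exact worst-case ratio between the best static tolls and the system optimum. The worst network is a single link with a loop. For quartic Bureau of Public Roads (BPR) functions and capacity losses of up to 50%, the ratio is about 1.62.

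For BPR functions with a fixed exponent and $k$ toll levels per link, the worst-case ratio is $1+\Theta(\min\{1,(\ln\gamma)^2/k^2\})$. It tends to the untolled price of anarchy as $\gamma^{1/k}\to\infty$. These two results also hold when all policies must be acyclic.

**Keywords:** equilibrium with recourse; static tolls; second-best pricing; price of anarchy

## 1 Introduction

Marginal cost tolls depend on congestion, and congestion changes whenever an incident removes capacity. Rambha et al. (2018) studied pricing in the recourse model of Unnikrishnan and Waller (2009), in which travelers observe the states of outgoing links at each node. They proved that a marginal cost toll on each link-state aligns the user equilibrium with recourse (UER) with the system optimum with recourse (SOR), and extended the result to policies without short cycles. They also tested static marginal tolls computed from expected capacities, which on the Sioux Falls network were sometimes worse than no tolls. That experiment concerns one particular static toll. It leaves open what the *best* static tolls can achieve, and how many distinct prices a link needs.

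Responsive and unresponsive tolls have been compared in other models. Boyles et al. (2010) gave methods for computing both under day-to-day capacity variation. In the bottleneck model, Laih (1994) quantified the benefit of step tolls, and Jalota et al. (2026) proved constant-factor guarantees for static tolls that extend to random capacity. For general networks with recourse, we know of no earlier guarantee better than the untolled price of anarchy, which carries over from Roughgarden (2003). For BPR exponent $\beta$, this is

$$\alpha_\beta=\left(1-\beta(\beta+1)^{-1-1/\beta}\right)^{-1},\qquad \alpha_4\approx2.15 .$$

We resolve the first question for the type of uncertainty used in the experiments of Rambha et al., namely independent disruptions that affect only capacity. The main result (Proposition 5) gives the exact worst-case efficiency of nonnegative static tolls. It applies to every class of convex delay functions closed under scaling, every disruption severity, and every fixed bound on the length of forbidden cycles. The same ratio applies to all tolls that never rise when capacity falls. This limits what can be gained by waiving tolls on disrupted links, a direction Rambha et al. suggested. For BPR functions, the ratio solves a scalar equation (Proposition 6), and we answer the second question up to constant factors (Proposition 8).

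A small example shows the difficulty. One unit of demand must use an exit link with delay $u^4$, where $u$ is the volume-to-capacity ratio. Its capacity is 1 with probability 0.9 and $1/2$ with probability 0.1. A traveler may instead drive around a loop, taking 13.5 time units, and observe the exit again. If nobody does so, the exit takes 1 or 16 units, and the total expected travel time (TETT) is 2.5. If 28% of the travelers circle until the exit is normal, the TETT falls below 1.779. However, a static toll on the exit is paid exactly once by everyone, and a toll on the loop only discourages its use. Every static toll therefore leaves the TETT more than 40% above the optimum.

This problem differs from pricing with subsidies. If all delays have the form $a_e+b_eu^\beta$ with a common exponent, the negative toll $-\beta a_e/(\beta+1)$ makes generalized costs proportional to marginal costs in every state. If the network has no directed cycle, node potentials can then make these tolls nonnegative. This is the construction of Colini-Baldeschi et al. (2018) for uncertain demand. Our BPR lower bounds thus need both the absence of subsidies and cycles in the network. In Section 4, the only cycles are those of a two-way street, and no traveler follows them.

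Several of our tools have precedents. Obtaining tolls as multipliers of flow caps is an idea from multiclass pricing (Fleischer et al., 2004; Yang and Huang, 2004). Combining a variational inequality with a bound for each link follows Correa et al. (2004). Li et al. (2026) used geometrically spaced scales to defeat a uniform price across links. The new steps are a monotonicity property of adaptive routing, a reduction from many states to two, and the matching networks.

Section 2 describes the model. Section 3 treats static tolls, and Section 4 treats tolls with few levels. Section 5 evaluates the bounds, and Section 6 lists the remaining questions.

## 2 Preliminaries

Consider a finite directed network with fixed, infinitely divisible demands, in which each destination can be reached from its origins. A *delay shape* is a positive, strictly increasing, convex, continuously differentiable function on $[0,\infty)$. A *class* $\mathcal G$ is a nonempty set of shapes closed under multiplication by positive constants. The BPR class with exponent $\beta\ge1$ is $\mathcal B_\beta=\{a+bu^\beta:a,b>0\}$.

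Link $e$ has a shape $g_e\in\mathcal G$ and finitely many states. State $s$ has probability $p_e^s>0$ and capacity $\mu_e^s>0$. If $x_e^s$ is the flow using $e$ in state $s$, the travel time is

$$t_e^s(x_e^s)=g_e(u_e^s),\qquad u_e^s=\frac{x_e^s}{p_e^s\mu_e^s}.$$

Scaling capacity by probability is the convention of Rambha et al. (2018, footnote 4). An instance has *severity at most* $\gamma$ if any two capacities of the same link are within a factor $\gamma$ of each other.

On each arrival at a node, a traveler receives a message listing the states of its outgoing links. States are independent across links and visits. Fix $m\in\{0,1,\dots,\infty\}$. A traveler's *position* consists of the current node and the (at most) $m$ preceding nodes, to which the traveler may not move. Thus $m=0$ imposes no restriction, a finite $m$ excludes cycles of at most $m+1$ links, and $m=\infty$ permits only acyclic trips.

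A *policy* selects a permitted link for each position and message, and must reach the destination with probability one. Trips end on first arrival. There are finitely many policies, so the feasible link-state flows form a polytope $\mathcal X$. The TETT is

$$T(\mathbf x)=\sum_{e,s}x_e^st_e^s(x_e^s),$$

and an SOR flow $\mathbf x^*$ minimizes it over $\mathcal X$.

Tolls $\tau_e^s$ are nonnegative and measured in time units. At equilibrium, every used policy minimizes expected time plus toll for its origin and destination. Link-state flows are linear in policy flows, so Beckmann's argument applies (Rambha et al., 2018, Proposition 1 and Section 4.2): the equilibrium link-state flow $\mathbf x^\tau$ is the unique minimizer over $\mathcal X$ of

$$B(\mathbf x)+\sum_{e,s}\tau_e^sx_e^s,\qquad\text{where } B(\mathbf x)=\sum_{e,s}\int_0^{x_e^s}t_e^s(x)\,dx. \tag{1}$$

Tolls have *$k$ levels* if they take at most $k$ values on each link, and are *static* if $k=1$. They are *surcharge-free* if $\mu_e^s\le\mu_e^{s'}$ implies $\tau_e^s\le\tau_e^{s'}$. Static tolls are surcharge-free. The *price* of a family of tolls is

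$$\sup_{\text{instances}}\ \inf_{\tau\text{ in the family}}\ \frac{T(\mathbf x^\tau)}{T(\mathbf x^*)},$$

where the instances have shapes in $\mathcal G$ and severity at most $\gamma$. We write $\Psi_k(\mathcal G,\gamma,m)$ for the price of $k$-level tolls.

Our examples are simplest in an *idealized* form. One link is stochastic, with a shape in $\mathcal G$ (or the shape $u^\beta$ if $\mathcal G=\mathcal B_\beta$). Every other link has one state and a constant time $c_e\ge0$.

**Proposition 1.** *Consider either $k$-level or surcharge-free tolls. Suppose that, in an idealized instance of severity at most $\gamma$, every equilibrium under such tolls has TETT at least $T_0$, and some feasible flow has TETT $T_1>0$. Then the price of the family is at least $T_0/T_1$.*

*Proof.* Fix $g\in\mathcal G$ and $\varepsilon>0$. Replace each constant $c_e$ by $(c_e+\varepsilon)g(\varepsilon x)/g(0)$, and replace $u^\beta$, if present, by $\varepsilon+u^\beta$. This gives a valid instance.

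Any tolled equilibrium of the new instance is an equilibrium of the idealized one if the added delays are regarded as tolls. These additions are nonnegative and equal across the states of each link, so the tolls stay in the family. Hence the equilibrium has TETT at least $T_0$. The TETT of the comparison flow tends to $T_1$ as $\varepsilon\to0$. ∎

## 3 SOR and Static Pricing

### 3.1 The Loop Network

Choose a shape $g$, numbers $0<u_1\le u_2\le\gamma u_1$, and $p\in(0,1)$. Let $\Delta=g(u_2)-g(u_1)$. One unit of demand travels from $o$ to $d$. The exit link $(o,d)$ has shape $g$. It is normal, with capacity $1/u_1$, with probability $1-p$, and disrupted, with capacity $1/u_2$, otherwise. For finite $m$, the remaining links form a directed cycle of $m+2$ links through $o$, with constant times summing to $(1-p)\Delta$. The $m$-restriction permits this cycle.

For $0\le y\le p$, let a fraction $y/p$ of the travelers circle until the exit is normal, while the others leave immediately. This moves $y$ units of flow from the disrupted state to the normal state and places $y/(1-p)$ units on the loop. The TETT is

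$$L(y)=(1-p+y)\,g\!\left(u_1\frac{1-p+y}{1-p}\right)+(p-y)\,g\!\left(u_2\frac{p-y}{p}\right)+y\Delta. \tag{2}$$

Define

$$\rho(g,\gamma)=\sup_{u_1,u_2,p,y}\frac{L(0)}{L(y)},\qquad \rho(\mathcal G,\gamma)=\sup_{g\in\mathcal G}\rho(g,\gamma). \tag{3}$$

**Proposition 2.** *For every finite $m$, the prices of static tolls and of surcharge-free tolls are at least $\rho(\mathcal G,\gamma)$.*

*Proof.* Consider an equilibrium of the loop network under surcharge-free tolls. Write the two exit flows as $1-p+y$ and $p-y$, where $y$ may now be negative. Let $w_1$ and $w_2$ be the generalized costs of the exit in its normal and disrupted states.

Suppose $y>0$. Then $w_2-w_1<\Delta$, and some used policy leaves in the disrupted state with probability $q<p$. If this policy makes $\ell$ loops in expectation, it visits $o$ an expected $1+\ell$ times. Therefore $1-q\le(1-p)(1+\ell)$, that is, $(1-p)\ell\ge p-q$. Its cost exceeds that of always leaving immediately by at least

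$$(1-p)\Delta\ell-(p-q)(w_2-w_1)\ \ge\ (p-q)\bigl(\Delta-(w_2-w_1)\bigr)>0 .$$

This contradicts equilibrium, so $y\le0$.

The time spent on the exit is the sum of the first two terms of (2). This sum is convex in $y$. Its derivative at zero is $\Phi'(u_1)-\Phi'(u_2)\le0$, where $\Phi(u)=ug(u)$ is convex. Hence the equilibrium TETT is at least $L(0)$, and Proposition 1 applies. ∎

### 3.2 Tolls from a Capped Assignment

We next show that no network is worse than the loop. The first step limits how much equilibrium congestion can differ between equally tolled states.

**Proposition 3.** *For any $m$, suppose that $\tau_e^s=\tau_e^{s'}$ and that $u_e^s>u_e^{s'}$ at equilibrium. Then $\mu_e^su_e^s\le\mu_e^{s'}u_e^{s'}$.*

*Proof.* Freeze the generalized costs at their equilibrium values, which are positive. For a given destination, let $V$ be the optimal expected cost from each position, with $V=\infty$ where the destination is unreachable. By Bellman's equation, the amount by which a policy exceeds the optimal cost is the expected sum of its one-step losses. Thus, at every position and message that it reaches with positive probability, a used policy chooses a link minimizing the link cost plus $V$ at the next position.

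Take a used policy, a position at the tail of $e$ that it reaches, and any states of the other outgoing links. By independence, completing this message with either $s$ or $s'$ has positive probability. Link $e$ is strictly cheaper in state $s'$, and nothing else changes. If the policy chooses $e$ under $s$, then $e$ is the unique minimizer under $s'$ and is chosen there too.

Sum this comparison over the states of the other links, over positions, and over used policies. The weights are, respectively, the probabilities, the expected numbers of visits, and the policy flows, and none depends on the current state of $e$. The result is $x_e^s/p_e^s\le x_e^{s'}/p_e^{s'}$, as claimed. ∎

The second step explains why two states suffice in the worst case. It is an application of Helly's theorem on the line, which we carry out directly.

**Proposition 4.** *Let $g$ be a delay shape or the function $u^\beta$, and let $r\ge1$. Then $\rho(g,\gamma)\le r$ if and only if, for every nonempty finite $U\subset(0,\infty)$ with $\max U\le\gamma\min U$, there is a $\theta\ge0$ such that*

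$$ug(u)\le r\bigl[vg(v)+(u-v)(g(u)+\theta)\bigr]\qquad\forall\,u\in U,\ v\ge0. \tag{4}$$

*Proof.* Inequality (4) always holds for $v=u$. For $v\ne u$, define

$$D(u,v)=\frac{vg(v)-ug(u)/r}{v-u}-g(u).$$

Then (4) imposes the upper bound $\theta\le D(u,v)$ if $v>u$, and the lower bound $\theta\ge D(u,v)$ if $v<u$. For a single $u$, the choice $\theta=ug'(u)$ satisfies (4), because $vg(v)$ is convex and $r\ge1$. Consequently,

$$D(u,v)\le ug'(u)\le D(u,v')\qquad\text{whenever }v<u<v'. \tag{5}$$

Suppose $u_1\le u_2\le\gamma u_1$, $v_1>u_1$, and $0\le v_2<u_2$. There are unique $p\in(0,1)$ and $y\in(0,p]$ with

$$y=(1-p)\left(\frac{v_1}{u_1}-1\right)=p\left(1-\frac{v_2}{u_2}\right),$$

and every such pair $(p,y)$ arises in this way. For these values,

$$\begin{aligned}
yD(u_1,v_1)&=(1-p)\left[\frac{v_1}{u_1}g(v_1)-\frac{g(u_1)}r\right]-yg(u_1),\\
yD(u_2,v_2)&=p\left[\frac{g(u_2)}r-\frac{v_2}{u_2}g(v_2)\right]-yg(u_2).
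\end{aligned}$$

Subtracting gives

$$y\bigl[D(u_1,v_1)-D(u_2,v_2)\bigr]=L(y)-\frac{L(0)}r. \tag{6}$$

If a suitable $\theta$ exists for every $U=\{u_1,u_2\}$, the left side of (6) is always nonnegative, so $\rho(g,\gamma)\le r$.

Conversely, suppose $\rho(g,\gamma)\le r$. Consider an upper bound $D(u_1,v_1)$ and a lower bound $D(u_2,v_2)$ with $u_1,u_2\in U$. If $u_1\le u_2$, the upper bound is at least the lower bound by (6). If $u_1>u_2$, the same follows from (5), since $ug'(u)$ is nondecreasing. The infimum of all the upper bounds therefore satisfies (4), and it is nonnegative by (5). ∎

We can now construct the tolls. Partition the states of each link into at most $k$ *bands*, so that capacities in a band are within a factor $\gamma^{1/k}$ of each other. Given an SOR flow $\mathbf x^*$, solve the convex program

$$\min_{\mathbf x\in\mathcal X}B(\mathbf x)\quad\text{s.t.}\quad\sum_{s\in I}x_e^s\le\sum_{s\in I}x_e^{*s}\quad\text{for every link }e\text{ and band }I\text{ of }e. \tag{7}$$

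In every state of a band, charge the Lagrange multiplier of that band's constraint.

**Proposition 5.** *For every class $\mathcal G$, $\gamma\ge1$, $k\ge1$, and $m\le\infty$, these tolls yield TETT at most $\rho(\mathcal G,\gamma^{1/k})\,T(\mathbf x^*)$. Thus $\Psi_k(\mathcal G,\gamma,m)\le\rho(\mathcal G,\gamma^{1/k})$. For every finite $m$,*

$$\Psi_1(\mathcal G,\gamma,m)=\rho(\mathcal G,\gamma),$$

*and this is also the price of surcharge-free tolls.*

*Proof.* Let $r=\rho(\mathcal G,\gamma^{1/k})\ge1$, which we may assume is finite. Program (7) is feasible and has linear constraints, so it has a solution $\mathbf x$ with nonnegative multipliers. With these multipliers as tolls, $\mathbf x$ minimizes (1) and is the equilibrium. Since $\mathbf x^*$ is feasible for (7), first-order optimality also gives

$$\sum_{e,s}(x_e^s-x_e^{*s})\,t_e^s(x_e^s)\le0. \tag{8}$$

Fix a band $I$ and omit the link index. Let $u^s$ and $v^s$ be the volume-to-capacity ratios under $\mathbf x$ and $\mathbf x^*$. By Proposition 3, the values $u^s$ for $s\in I$ are either all zero, or all positive and within a factor $\gamma^{1/k}$ of each other. In the first case, (4) holds with $u=0$ and $\theta=0$, because $g$ is increasing. In the second, Proposition 4 supplies a common $\theta\ge0$.

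Apply (4) to $(u^s,v^s)$, multiply by $p^s\mu^s$, and sum over the band:

$$\sum_{s\in I}x^st^s(x^s)\le r\left[\sum_{s\in I}x^{*s}t^s(x^{*s})+\sum_{s\in I}(x^s-x^{*s})t^s(x^s)+\theta\sum_{s\in I}(x^s-x^{*s})\right].$$

The last term is nonpositive by the constraint in (7). Summing over all bands and using (8) gives $T(\mathbf x)\le rT(\mathbf x^*)$. The remaining claims follow from the case $k=1$ and Proposition 2. ∎

### 3.3 BPR Delay Functions

For $z\ge0$, let

$$E(z)=1+z-\beta\left(\frac{1+z}{\beta+1}\right)^{1+1/\beta}.$$

This function is strictly concave, its maximum is $E(\beta)=1$, and $E(0)=1/\alpha_\beta$.

**Proposition 6.** *Let $z$ be the unique solution of $E(z)=E(\gamma^\beta z)$ in $[\beta\gamma^{-\beta},\beta]$. Then $\rho(\mathcal B_\beta,\gamma)=1/E(z)$. In particular,*

$$\rho(\mathcal B_1,\gamma)=\frac{4(\gamma+1)^2}{(3\gamma+1)(\gamma+3)},\qquad 
\rho(\mathcal B_\beta,\gamma)\le\min\left\{\alpha_\beta,\ 1+\tfrac12\alpha_\beta\beta^3(\ln\gamma)^2\right\}. \tag{9}$$

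*Proof.* Adding a constant $a$ to $g$ adds $a$ to both $L(0)$ and $L(y)$. The supremum in (3) is therefore approached as $a\to0$, and we may take $g(u)=u^\beta$.

The bracket in (4) is then minimized when $(\beta+1)v^\beta=u^\beta+\theta$, and its minimum is $u^{\beta+1}E(\theta/u^\beta)$. So (4) says that $E(\theta/u^\beta)\ge1/r$ for all $u\in U$. By concavity, the most demanding set $U$ consists of two points with ratio $\gamma$. Proposition 4 yields

$$\frac1{\rho(\mathcal B_\beta,\gamma)}=\max_{z\ge0}\min\{E(z),E(\gamma^\beta z)\}.$$

Both terms increase for $z<\beta\gamma^{-\beta}$ and decrease for $z>\beta$. In between, the first increases to 1 and the second decreases from 1, so the maximum is at their unique crossing. For $\beta=1$, we have $E(z)=1-(z-1)^2/4$ and $z=2/(\gamma+1)$, which gives the stated formula.

Finally, $E(z)\ge E(\beta\gamma^{-\beta})>E(0)$, so $\rho<\alpha_\beta$. Since $E'(\beta)=0$ and $|E''|\le1/\beta$ on $[0,\beta]$,

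$$1-E(z)\le\tfrac12\beta(1-\gamma^{-\beta})^2\le\tfrac12\beta^3(\ln\gamma)^2 .$$

The identity $\rho-1=\rho\,(1-E(z))$ completes the proof. ∎

## 4 Restricting the Number of Toll Levels

The loop network has only two states, and its optimum sends travelers around a cycle. We now give a lower bound for any number of toll levels, in which all the relevant trips follow simple paths.

### 4.1 A Two-Way Corridor

Fix $R>1$, $\lambda>0$, and an integer $n>k$. For $j=1,\dots,n$, let $P_j=R^{-2j}$ and $F_j=R^j$, and set $F_0=0$. There is one origin $o$, and there are destinations $d_1,\dots,d_n$ with demands $F_j-F_{j-1}$. The links are as follows.

- The *main link* $(o,d_1)$ has shape $u^\beta$ and states $s=1,\dots,n$. State $s$ has capacity $\lambda R^{s(1+2/\beta)}$ and probability $p^s=R^s/Z$, where $Z=\sum_{s=1}^nR^s$.
- The *bypass* $(o,d_n)$ has constant time $P_n$.
- Each *forward* link $(d_j,d_{j+1})$ has time zero, and each *backward* link $(d_{j+1},d_j)$ has time $P_j-P_{j+1}$.

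The severity is at most $R^{3n}$. A traveler to $d_j$ has two simple paths. One takes the main link and moves forward. The other takes the bypass and moves backward, in total time $P_j$.

Tolls on the corridor can increase the differences between the destinations' incentives to use the main link, but cannot reduce them. As a result, each toll level can serve only one state well. To state this precisely, let

$$\omega(\xi)=1-(\xi/\lambda)^\beta,\qquad\varphi(\xi)=1-\xi\,\omega(\xi).$$

The function $\varphi$ is convex on $[0,\infty)$, with minimizer $\xi^*=\lambda(\beta+1)^{-1/\beta}$.

**Proposition 7.** *Suppose $R^{3n}\le\gamma$, $\;1/R\le\xi_-<\xi^*<\xi_+\le1$, and*

$$0<\omega(\xi_-)\le R^2\omega(\xi_+). \tag{10}$$

*Let $\delta=\min\{\varphi(\xi_-),\varphi(\xi_+)\}-\varphi(\xi^*)$. Then, for every $m\le\infty$,*

$$\Psi_k(\mathcal B_\beta,\gamma,m)\ge1+\left(1-\frac kn\right)\frac{\delta}{\varphi(\xi^*)+1/R}. \tag{11}$$

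*Proof.* Consider any equilibrium under $k$-level tolls. Only simple paths are used, since any other trip contains the simple path with the same first link, together with an additional backward traversal.

Let $\sigma_j$ be the total toll on the bypass path to $d_j$, minus the total toll on the forward links from $d_1$ to $d_j$. Because tolls are nonnegative, $\sigma_j$ is nonincreasing in $j$. Let $t^s$ and $\tau^s$ be the time and toll on the main link in state $s$. Travelers to $d_j$ compare $t^s+\tau^s$ with $P_j+\sigma_j$, and the latter is strictly decreasing in $j$. In each state, the main link is therefore filled in order of increasing $j$.

Write $x^s/p^s=\xi_sF_s$ for the flow rate on the main link, so that $t^s=P_s(\xi_s/\lambda)^\beta$. Define $P(f)=P_j$ for $F_{j-1}<f\le F_j$. Then

$$T=\sum_sp^s\left[\xi_sF_st^s+\int_{\xi_sF_s}^{F_n}P(f)\,df\right].$$

Since $P$ is nonincreasing, the signed integral from $\xi_sF_s$ to $F_s$ is at least $P_sF_s(1-\xi_s)$, with equality if $1/R\le\xi_s\le1$. Also, $p^sP_sF_s=1/Z$. Hence

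$$ZT\ge\sum_s\bigl(\varphi(\xi_s)+K_s\bigr),\qquad K_s=R^s\sum_{j=s+1}^n(R^j-R^{j-1})R^{-2j}\le\frac1R. \tag{12}$$

Travelers observe the state at $o$, so filling the main link in the same order with $\xi_s=\xi^*$ for all $s$ is feasible. This comparison flow attains equality in (12).

We claim that, at equilibrium, at most $k$ states have $\xi_s\in(\xi_-,\xi_+)$. In such a state, the travelers to $d_s$ split between their two paths, so $t^s+\tau^s=P_s+\sigma_s$. Equivalently,

$$P_s\,\omega(\xi_s)=\tau^s-\sigma_s .$$

If two such states $s<s'$ had the same toll, then $P_s\omega(\xi_s)\le P_{s'}\omega(\xi_{s'})$. Since $\omega$ is strictly decreasing, it would follow that

$$R^2\omega(\xi_+)<R^{2(s'-s)}\omega(\xi_s)\le\omega(\xi_{s'})<\omega(\xi_-),$$

contradicting (10). This proves the claim.

By convexity, at least $n-k$ states thus have $\varphi(\xi_s)\ge\varphi(\xi^*)+\delta$. So the equilibrium value of $ZT$ exceeds that of the comparison flow by at least $(n-k)\delta$. The comparison flow has $ZT\le n(\varphi(\xi^*)+1/R)$, and Proposition 1 gives (11). ∎

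### 4.2 The Number of Levels Required

**Proposition 8.** *Let $\beta\ge1$, $\gamma>1$, $k\ge1$, $m\le\infty$, and $h=(\ln\gamma)/k$. Then*

$$\frac{\bigl(\min\{\ln2,\ h/6\}\bigr)^2}{200\beta^2}\ \le\ \Psi_k(\mathcal B_\beta,\gamma,m)-1\ \le\ \min\left\{\alpha_\beta-1,\ \tfrac12\alpha_\beta\beta^3h^2\right\}.$$

*Moreover, for fixed $\beta$, we have $\Psi_k(\mathcal B_\beta,\gamma,m)\to\alpha_\beta$ as $h\to\infty$, uniformly in $k$ and $m$.*

*Proof.* The upper bound follows from Proposition 5 and (9).

For the lower bound, take $n=2k$ and $R=\min\{2,e^{h/6}\}$, so that $R^{3n}\le\gamma$. Choose $\lambda$ so that $\xi^*=R^{-1/2}$, and put $\xi_\pm=\xi^*R^{\pm1/(2\beta)}$. Both points lie in $[1/R,1]$. With $q=\sqrt R\in(1,\sqrt2]$, we have $\omega(\xi_\pm)=1-q^{\pm1}/(\beta+1)>0$. Using $\beta+1\ge2$,

$$R^2\omega(\xi_+)-\omega(\xi_-)\ge q^4-1-\frac{q^6-1}{2q}=\frac{q^2-1}{2q}\bigl[q(2-q)(q^2+1)-1\bigr].$$

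This is positive because $q(2-q)>0.8$ and $q^2+1>2$. Thus (10) holds. For every $c>0$,

$$\varphi(c\xi^*)-\varphi(\xi^*)=\xi^*\int_1^c(v^\beta-1)\,dv\ge\tfrac12\xi^*(c-1)^2 .$$

At $c=R^{\pm1/(2\beta)}$ we have $|c-1|\ge(\ln R)/(4\beta)$, so $\delta\ge(\ln R)^2/(32\sqrt2\,\beta^2)$. Since $\varphi(\xi^*)+1/R\le2$ and $128\sqrt2<200$, the lower bound follows from (11).

For the limit, take

$$n=k\lfloor\sqrt h\rfloor,\quad R=e^{\sqrt h/3},\quad\lambda=1,\quad\xi_-=1/R,\quad\xi_+=(1-R^{-2})^{1/\beta}.$$

Then $R^{3n}\le\gamma$, and (10) holds because $\omega(\xi_+)=R^{-2}$. For large $h$, we also have $n>k$ and $\xi_-<\xi^*<\xi_+$. Here $\varphi(\xi^*)=1/\alpha_\beta$ and $\varphi(\xi_\pm)\to1$. The right side of (11) depends only on $h$ and $\beta$, and tends to $\alpha_\beta$. ∎

In particular, for fixed $\beta$ and $\gamma>1$, guaranteeing a TETT within a factor $1+\varepsilon$ of the optimum takes $\Theta(\varepsilon^{-1/2})$ toll levels per link as $\varepsilon\to0$. If severity is unbounded, no fixed number of levels improves on the untolled worst case. Both conclusions hold for acyclic policies and a single origin.

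## 5 Demonstration

Table 1 evaluates Propositions 5 and 6 for $\beta=4$. The values are numerical solutions of the scalar equation in Proposition 6, rounded to three decimals. They apply to every network and demand pattern, and to any number of states and any state probabilities.

**Table 1:** Worst-case ratio of tolled to optimal TETT for quartic BPR functions.

| Largest capacity loss | $\gamma$ | Static tolls (exact for finite $m$) | Two levels (upper bound) | Four levels (upper bound) |
|---|---|---|---|---|
| 25% | 4/3 | 1.130 | 1.033 | 1.008 |
| 50% | 2 | 1.623 | 1.186 | 1.048 |
| 75% | 4 | 2.098 | 1.623 | 1.186 |

Without tolls, the ratio can approach $\alpha_4\approx2.15$ at any severity. When at most a quarter of capacity can be lost, static tolls remove most of this worst-case inefficiency. When three quarters can be lost, they remove very little of it. These worst cases arise when congestion delay dominates free-flow time on the stochastic link, so losses on a particular network may be much smaller.

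## 6 Summary

This paper measured how far the state-dependent tolls of Rambha et al. (2018) can be simplified when tolls are nonnegative and disruptions are independent changes in capacity. For every finite cycle restriction, the worst-case efficiency of static tolls is exactly that of a single link with a loop. Tolls attaining this guarantee come from the SOR solution and one capped assignment. For BPR functions with a fixed exponent, the worst-case loss with $k$ toll levels was determined up to constant factors, with or without cycling.

Three questions remain. (1) For fully acyclic policies, we proved that $\rho(\mathcal G,\gamma)$ is an upper bound, but not that it is exact. For BPR functions, Proposition 8 matches the order of its excess over 1 and its limit as $\gamma\to\infty$. (2) The exact price for $k\ge2$ levels and finite severity is not determined. (3) The upper bound uses independence between adjacent links and a common delay shape across states, so correlated disruptions and changes in free-flow time would need a different argument.
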